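\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}

\title{An Adaptive Proximal Gradient Method with the Optimal Constant $8/\pi^2$
for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the sum of a nonconvex function with Lipschitz gradient and a convex function. Ye, Ma, Yang and Zhou showed that an adaptive proximal gradient method finds an $\eps$-stationary point with $\CO(\eps^{-2})$ gradient evaluations. We determine the best constant in a bound of this type. Let $L$ be the upper curvature of the smooth term and $\Delta$ the initial gap. We give a method that knows neither the curvatures nor $\Delta$ nor $\eps$, and that needs at most $(8/\pi^2+o(1))L\Delta/\eps^2$ oracle calls from any initial step size of at least $1/L$. Conversely, every deterministic or randomized method needs $\frac{8}{\pi^2}\frac{l}{L+l}L\Delta/\eps^2$ calls when the lower curvature is $l$. Hence $8/\pi^2\approx0.811$ is the smallest constant that holds for every lower curvature. On $L$-smooth functions our method attains the constant $0.737$. The best earlier constant that we know of is $1.299$ and requires knowledge of $L$, and we show that no deterministic step size rule for the plain proximal gradient method has a constant below $1$. Both main bounds come from one curve, the involute of a circle.
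\end{abstract}

\noindent\textbf{Keywords}: adaptive proximal gradient, parameter-free, nonconvex composite optimization, oracle complexity, lower bounds

\section{Introduction}\label{sec:intro}

The subject of this paper is the composite problem
\begin{equation}\label{problem}
 \min_{x\in\R^n} F(x):=f(x)+h(x),
\end{equation}
in which $f$ has a Lipschitz gradient, $h$ is proper, closed and convex, and $F_*:=\inf F$ is finite. The basic algorithm for \eqref{problem} is the proximal gradient iteration
\begin{equation}\label{pg}
 x_{k+1}=\prox_{\lambda_kh}\big(x_k-\lambda_k\nabla f(x_k)\big),\qquad
 \prox_{\lambda h}(v):=\arg\min_{p}\Big\{\lambda h(p)+\frac12\|p-v\|^2\Big\},
\end{equation}
with step sizes $\lambda_k>0$. Stationarity is measured by the gradient mapping
\[
 \G_\lambda(x):=\big(x-\prox_{\lambda h}(x-\lambda\nabla f(x))\big)/\lambda ,
\]
which equals $\nabla f(x)$ when $h\equiv0$. Since $\nabla f$ is Lipschitz, there are an \emph{upper curvature} $L>0$ and a \emph{lower curvature} $l\ge0$ with
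\begin{equation}\label{curv}
 -\frac l2\|x-y\|^2\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le\frac L2\|x-y\|^2,\qquad\forall x,y\in\R^n.
\end{equation}
We do not require $l\le L$. The gradient is Lipschitz with constant $\bar L:=\max\{L,l\}$, and the class of $L$-smooth functions is the case $l=L$. We write $\Delta:=F(x_0)-F_*$.

With $\lambda_k=1/L$, iteration \eqref{pg} reaches $\|\G_{1/L}(x_k)\|\le\eps$ within $2L\Delta/\eps^2$ steps. Carmon et al.\ \cite{cdhs} proved that on $L$-smooth functions this is optimal up to a constant factor. Two questions remain. What is the best constant, and does it increase when $L$ is unknown? For the function value in smooth convex minimization, the exact complexity was found by Drori \cite{drori}. We are not aware of any exact constant for nonconvex stationarity that is valid for all methods.

\subsection{Existing complexity bounds for nonconvex optimization}

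Building on the adaptive step sizes of Malitsky and Mishchenko \cite{mm}, Ye, Ma, Yang and Zhou proposed AdaPGNC \cite[Alg.~1]{ymyz}. It is iteration \eqref{pg} with $\lambda_k$ computed from local curvature estimates, and with the growth of $\lambda_k$ limited by a nonnegative sequence of finite sum $P$. Let $\Lambda=\lambda_0e^{P/2}$, which bounds all its step sizes. Their main result \cite[Thm.~1]{ymyz} gives a point with $\|\G_\Lambda\|\le\eps$ within
\begin{equation}\label{source}
 2e^{3P/2}\lambda_0^2\max\{2\bar L,1/\lambda_0\}^3\,\frac{V_0}{\eps^2}
 \qquad\Big(\text{which is at least }\ 2e^{3P/2}\max\{2\bar L,1/\Lambda\}\frac{\Delta}{\eps^2}\Big)
\end{equation}
iterations, where $V_0=\Delta+\|x_1-x_0\|^2/(2\lambda_0)$. Li, Huang and Zhou \cite{lhz} extended this analysis to Barzilai--Borwein steps and obtained the same order. Yagishita and Ito analyzed AC-PGM \cite[Alg.~1]{yi}, which extends the auto-conditioned method of Lan, Li and Xu \cite{llx}. They use only the upper curvature and allow nonconvex $h$. Their bound is at least $16L\Delta/\eps^2$ and has a further term of order $\eps^{-2}$ that depends on the iterates.

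Accelerated methods benefit from a small lower curvature. NASCAR, due to Lan, Ouyang and Zhang \cite{loz}, is parameter-free and needs $\CO(1)\sqrt{\bar Ll}\,\Delta/\eps^2$ gradients when $h\equiv0$. Kong \cite{kong} gives a related method for composite problems. These bounds have a better order when $l\ll L$, but they do not identify the constant.

The smallest constants known to us come from performance estimation, for $h\equiv0$ and known $\bar L$. The step $1/\bar L$ gives the leading term $\frac43\bar L\Delta/\eps^2$; see \cite{ds,akz}. Abbaszadehpeivasti, de Klerk and Zamani \cite[Thm.~2]{akz} lowered the constant to $3\sqrt3/4\approx1.299$ with the step $2/(\sqrt3\bar L)$. Das Gupta, Van Parys and Ryu \cite{dvr} optimized fixed-coefficient methods numerically for given small horizons. Analyses of the same kind for the difference-of-convex algorithm, which includes \eqref{pg}, appear in \cite{rpg,akt}. All of these bound the best iterate of a fixed-coefficient scheme. Under an additional Polyak--\L{}ojasiewicz inequality, which bounds the gradient from below everywhere, sharp rates of (proximal) gradient steps were obtained in \cite{pl}. We also exploit a lower bound on the gradient away from the iterates, but our algorithm tests this bound instead of assuming it.

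\subsection{Summary of contributions}

We introduce AdaPGP (\emph{Adaptive Proximal Gradient with Probing}). We use the assumptions and the stationarity criterion $\|\G_\Lambda\|\le\eps$ of \cite[Thm.~1]{ymyz}, where $\Lambda$ is an upper limit on the step sizes chosen by the user. The results are as follows; see also Table~\ref{tab}.
\begin{enumerate}
\item[(a)] AdaPGP needs at most $(8/\pi^2+o(1))\max\{L,1/\Lambda\}\Delta/\eps^2$ oracle calls (Theorem~\ref{thm:upper}). The bound is nonasymptotic. The lower curvature and the price of an overlarge initial step enter only its lower-order terms. A second setting of the method gives the leading term $0.737\max\{\bar L,1/\Lambda\}\Delta/\eps^2$.
\item[(b)] Every method, even a randomized one that knows all parameters, needs $\frac8{\pi^2}\frac{Ll}{L+l}\Delta/\eps^2$ calls (Theorem~\ref{thm:lower}). Letting $l/L\to\infty$ shows that the constant $8/\pi^2$ in (a) cannot be reduced.
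\item[(c)] Every deterministic step size rule for \eqref{pg} needs $\frac{2Ll}{L+l}\Delta/\eps^2$ iterates (Proposition~\ref{prop:rules}). Thus, already for $l=L$, no sharper analysis of AdaPGNC or of the methods in \cite{lhz,yi,akz} can match (a).
\end{enumerate}
AdaPGP is less simple than AdaPGNC. It may discard a step, and it occasionally runs an auxiliary loop. All the resulting oracle calls are counted, and (c) shows that a deterministic method has to leave the form \eqref{pg} to reach our constants.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.25}
\caption{Coefficient of $\Delta/\eps^2$ in the leading term of each bound, for $\Lambda\ge1/L$.}\label{tab}
\begin{tabular}{llcl}
\toprule
Algorithm & Restrictions & Loops & Coefficient\\
\midrule
Gradient descent \cite{akz} & $h\equiv0$, $\bar L$ known & 1 & $\frac{3\sqrt3}{4}\bar L\approx1.299\,\bar L$\\
NASCAR \cite{loz} & $h\equiv0$, $\eps$ known & 4 & $\CO(1)\sqrt{\bar Ll}$\\
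AC-PGM \cite{yi} & none & 1 & at least $16L$\\
AdaPGNC \cite{ymyz} & none & 1 & at least $4e^{3P/2}\bar L$\\
\textbf{AdaPGP}, $\theta=\pi/2$ & none & 2 & $\frac8{\pi^2}L<0.811\,L$\\
\textbf{AdaPGP}, $\tan\theta=2\theta$ & none & 2 & $\bar L/\theta^2<0.737\,\bar L$\\
\midrule
\multicolumn{3}{l}{Lower bound, deterministic step size rules (Proposition~\ref{prop:rules})} & $2Ll/(L+l)$\\
\multicolumn{3}{l}{Lower bound, all methods (Theorem~\ref{thm:lower})} & $\frac8{\pi^2}Ll/(L+l)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation and organization}

Norms and inner products are Euclidean, $\varphi^*$ is the convex conjugate of $\varphi$, and $[u]_+=\max\{u,0\}$. A differentiable function $\varphi$ has \emph{curvature in} $[m_1,m_2]$ if both $\varphi-\frac{m_1}2\|\cdot\|^2$ and $\frac{m_2}2\|\cdot\|^2-\varphi$ are convex. Thus \eqref{curv} says that $f$ has curvature in $[-l,L]$. An \emph{oracle call} at $x$ returns $f(x)$ and $\nabla f(x)$. One iteration of AdaPGNC makes one such call.

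Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:analysis} proves the upper bound and then the lower bounds. Section~\ref{sec:concl} lists what remains open.

\section{The proposed algorithm: AdaPGP}\label{sec:alg}

The following assumption is that of \cite{ymyz}, with the two curvatures recorded separately. It is in force throughout.

\begin{assumption}\label{ass}
(i) $h:\R^n\to(-\infty,\infty]$ is proper, closed and convex. (ii) $f:\R^n\to\R$ is differentiable and satisfies \eqref{curv} for some $L>0$ and $l\ge0$. (iii) $F_*>-\infty$.
\end{assumption}

The method has one design constant, an angle $\theta\in(0,\pi/2]$, from which we define
\begin{equation}\label{consts}
 \tau:=1-\theta\cot\theta\in(0,1],\qquad
 \beta:=\frac1\tau\Big(\frac{\theta}{\sin\theta}-1\Big),\qquad
 c:=\frac{2\tau}{\theta^2}.
\end{equation}
The series $1-\theta\cot\theta=\theta^2/3+\theta^4/45+\cdots$ has positive coefficients, so $2/3<c\le8/\pi^2$. The default is $\theta=\pi/2$, for which $\tau=1$, $\beta=\pi/2-1$ and $c=8/\pi^2$. We also fix the tolerances
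\[
 \mu_k:=(k+729)^{-1/6}\in(0,1/3],\qquad k\ge0 .
\]

The main step of the method is the over-relaxed proximal gradient step
\begin{equation}\label{step}
 x^+=\prox_{\lambda h}\big(x-\lambda\nabla f(x)-\beta\lambda\G_\lambda(x)\big).
\end{equation}
For $h\equiv0$ and $\theta=\pi/2$, this is a gradient step with step size $\pi\lambda/2$. Algorithm~\ref{alg:main} also stores a candidate output $\hat x_k$ and its residual $r_k$. It expects each step to decrease $F$ by about $\lambda_kr_k^2/c$. When the decrease is smaller, it calls Algorithm~\ref{alg:probe} to look for a point with a smaller residual. We will show that this search can fail only if $\lambda_k$ is too large, and in that case the step size is reduced.

\begin{algorithm}[ht]
\caption{\textbf{Ada}ptive \textbf{P}roximal \textbf{G}radient with \textbf{P}robing (AdaPGP)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\dom h$, $\Lambda>0$, $\theta\in(0,\pi/2]$. Set $\lambda_0=\Lambda$, $\hat x_0=x_0$, $r_0=\|\G_\Lambda(x_0)\|$.
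\FOR{$k=0,1,2,\dots$, as long as $r_k>0$,}
\STATE Compute $x_k^+$ by \eqref{step} with $(x,\lambda)=(x_k,\lambda_k)$
\STATE Set $x_{k+1}=x_k^+$ if $F(x_k^+)\le F(x_k)$, and $x_{k+1}=x_k$ otherwise
\STATE Set $(\hat x_{k+1},r_{k+1},\lambda_k')=(\hat x_k,r_k,\lambda_k)$
\IF{$F(x_k)-F(x_k^+)<(1-2\mu_k)^2\lambda_kr_k^2/c$}
\STATE Run Probe$(x_k,\lambda_k,r_k,\mu_k)$
\STATE If it returns a point $z$, reset $(\hat x_{k+1},r_{k+1})=(z,\|\G_{\lambda_k}(z)\|)$
\STATE If it fails, reset $\lambda_k'=(1-\mu_k)\lambda_k$
\ENDIF
\STATE $\lambda_{k+1}=\min\{\Lambda,\ (\mu_k/\mu_{k+1})^2\lambda_k'\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Probe$(x,\lambda,r,\mu)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Set $z_0=x$, $v_0=x-\lambda\nabla f(x)$, $\alpha=\mu^4\lambda r$, $J=\lfloor2\mu^{-4}\rfloor$
\FOR{$j=0,\dots,J-1$}
\STATE $g_j=\G_\lambda(z_j)$. If $\|g_j\|\le(1-\mu)r$, \textbf{return} $z_j$
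\STATE $v_{j+1}=v_j-\alpha g_j/\|g_j\|$
\STATE $z_{j+1}=z_j-\mu\big(z_j-\lambda\nabla f(z_j)-v_{j+1}\big)$
\ENDFOR
\STATE \textbf{fail}
\end{algorithmic}
\end{algorithm}

Initialization costs one oracle call. Iteration $k$ costs one call, at $x_k^+$, if no probe is run. Otherwise it costs at most $2\mu_k^{-4}$ calls in total, because the gradient at $z_0=x_k$ is already known. There are at most two proximal evaluations per call.

\medskip\noindent\textbf{Comparison with AdaPGNC.}
Both methods run without knowledge of $L$, $l$, $\Delta$ or $\eps$. As in \cite{ymyz}, we let the step size grow at a prescribed rate, but the product of our growth factors diverges. This lets $\lambda_k$ recover from the coarse reductions made early in the run. The main difference concerns the output. AdaPGNC must exhibit a small residual at one of its iterates, and the worst-case functions for this task have much smaller gradients between the iterates (see the proof of Proposition~\ref{prop:rules}). AdaPGP treats a slow step as evidence that a better point exists, and then finds it.

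\section{Convergence analysis}\label{sec:analysis}

Throughout the upper bound analysis we use the constant
\begin{equation}\label{M}
 M:=\max\Big\{L,\ \frac{1-\tau}{\tau}\,l,\ \frac1\Lambda\Big\},
\end{equation}
which equals $\max\{L,1/\Lambda\}$ for $\theta=\pi/2$. We call a pair $(\lambda,\mu)$ with $\lambda>0$ and $\mu\in(0,1/3]$ \emph{admissible} if
\begin{equation}\label{adm}
 \lambda\max\{M,\mu l\}\le1-\mu .
\end{equation}

\subsection{Preliminaries}

We first collect some standard facts.

\begin{lemma}[see {\cite[Prop.~1]{akz}} and {\cite[Chs.~4--6 and Thm.~10.9]{beck}}]\label{lem:std}\leavevmode
\begin{enumerate}
\item[(i)] If $\varphi$ has curvature in $[m_1,m_2]$, then $\nabla\varphi$ is $\max\{|m_1|,|m_2|\}$-Lipschitz. If also $m_1>0$, then $\varphi^*$ has curvature in $[1/m_2,1/m_1]$ and $\nabla\varphi^*=(\nabla\varphi)^{-1}$.
\item[(ii)] If $\varphi$ is proper, closed and convex and $\gamma>0$, then $x\mapsto\min_w\{\varphi(w)+\frac1{2\gamma}\|x-w\|^2\}$ has curvature in $[0,1/\gamma]$ and gradient $(x-\prox_{\gamma\varphi}(x))/\gamma$.
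\item[(iii)] For each $x$, the norm $\|\G_\lambda(x)\|$ is nonincreasing in $\lambda$.
\end{enumerate}
\end{lemma}

Let $\lambda\le1/L$, $g=\G_\lambda(x_0)$ and $p=x_0-\lambda g$. The inclusion $g-\nabla f(x_0)\in\partial h(p)$ and the upper bound in \eqref{curv} give the usual estimate $F(p)\le F(x_0)-\frac\lambda2\|g\|^2$. Taking $\lambda=1/M\le\Lambda$ and using Lemma~\ref{lem:std}(iii), we obtain
\begin{equation}\label{r0}
 r_0^2\le2M\Delta .
\end{equation}

The constant $8/\pi^2$ comes from the next lemma. It says that a curve of limited speed that has to stay outside a growing ball cannot turn quickly. For $\delta=1$, equality holds for the involute of the unit circle, $y(t)=(\cos t+t\sin t,\ \sin t-t\cos t)$.

\begin{lemma}[involute inequality]\label{lem:inv}
Let $\delta>0$ and let $y:[0,\theta]\to\R^n$ be Lipschitz, with $y_0:=y(0)$. Suppose that, for almost every $t$,
\[
 \|y'(t)\|\le\delta t\qquad\text{and}\qquad\|y(t)\|^2\ge\|y_0\|^2+\delta^2t^2 .
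\]
Then $\big\|y(\theta)-\frac{\theta}{\sin\theta}\,y_0\big\|\le\tau\|y_0\|$.
\end{lemma}

\begin{proof}
For $t\in(0,\theta]$ let $a(t)=t/\sin t$ and $b(t)=1-t\cot t>0$. Differentiation gives
\[
 a'=\frac{ab}t,\qquad (tb)'=t^2+b^2,\qquad \Big(\frac bt\Big)'=\frac{a^2-1}{t^2}.
\]
Put $p=y-ay_0$ and consider the Lyapunov function
\[
 W(t):=\frac{\|p\|^2}{tb}-\frac bt\|y_0\|^2 ,
\]
which is locally Lipschitz on $(0,\theta]$. For almost every $t$,
\begin{align*}
 t^2W'&=-\Big(1+\frac{t^2}{b^2}\Big)\|p\|^2+\frac{2t}b\ip p{y'}-2a\ip p{y_0}-(a^2-1)\|y_0\|^2\\
 &=\|y'\|^2-\|y\|^2+\|y_0\|^2-\Big\|y'-\frac tb\,p\Big\|^2\le0 .
\end{align*}
As $t\downarrow0$ we have $b\sim t^2/3$ and $\|p\|\le\delta t^2/2+(a-1)\|y_0\|=\CO(t^2)$, so $W(t)\to0$. Hence $W(\theta)\le0$. Since $b(\theta)=\tau$, this is the claim.
\end{proof}

We will apply Lemma~\ref{lem:inv} to a descent path of a dual function. For admissible $(\lambda,\mu)$, define
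\begin{gather*}
 \chi(z):=\tfrac12\|z\|^2-\lambda f(z),\qquad T(z):=\nabla\chi(z)=z-\lambda\nabla f(z),\\
 H(v):=\min_p\big\{\lambda h(p)+\tfrac12\|p-v\|^2\big\},\qquad
 \Psi(v):=\chi^*(v)-\tfrac12\|v\|^2+H(v).
\end{gather*}
These objects are classical. The function $\Psi$ is the Toland dual \cite{toland} of the decomposition $\lambda F=(\lambda h+\frac12\|\cdot\|^2)-\chi$, and $\lambda^{-1}\Psi\circ T$ is the forward--backward envelope \cite{tsp}.

\begin{lemma}[properties of $\Psi$]\label{lem:dual}
Let $(\lambda,\mu)$ be admissible. Then, for all $x,v,w\in\R^n$:
\begin{enumerate}
\item[(i)] $\chi$ has curvature in $[\mu,1/\mu]$, and $\Psi$ has curvature in $[-\tau,1/\mu]$;
\item[(ii)] $\nabla\Psi(T(x))=\lambda\G_\lambda(x)$;
\item[(iii)] $\Psi(T(x))+\frac12\|\lambda\G_\lambda(x)\|^2\le\lambda F(x)$;
\item[(iv)] $\lambda F(\prox_{\lambda h}(w))\le\Psi(v)+\frac12\|v-w\|^2$.
\end{enumerate}
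\end{lemma}

\begin{proof}
The function $\chi$ has curvature in $[1-\lambda L,1+\lambda l]$. By \eqref{M} and \eqref{adm},
\[
 1-\lambda L\ge\mu,\qquad 1+\lambda l\le1/\mu,\qquad (1-\tau)(1+\lambda l)\le1 .
\]
By Lemma~\ref{lem:std}, $\chi^*$ has curvature in $[1-\tau,1/\mu]$, $H$ has curvature in $[0,1]$, and $\nabla\Psi=T^{-1}-\prox_{\lambda h}$. This proves (i) and (ii). Next, the definition of the conjugate gives
\begin{equation}\label{conj}
 \Psi(v)=\max_z\big\{\lambda f(z)-\tfrac12\|z-v\|^2\big\}+H(v),
\end{equation}
and the maximum is attained at $z=T^{-1}(v)$.

For (iii), let $v=T(x)$. The problem defining $H(v)$ is $1$-strongly convex and is solved by $x-\lambda\G_\lambda(x)$. Therefore
$H(v)+\frac12\|\lambda\G_\lambda(x)\|^2\le\lambda h(x)+\frac12\|x-v\|^2$. Adding $\lambda f(x)-\frac12\|x-v\|^2$ to both sides gives (iii).

For (iv), let $p=\prox_{\lambda h}(w)$. Since $H$ is convex and $\nabla H(w)=w-p$,
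\[
 H(v)\ge\lambda h(p)+\tfrac12\|w-p\|^2+\ip{w-p}{v-w}
 =\lambda h(p)+\tfrac12\|v-p\|^2-\tfrac12\|v-w\|^2 .
\]
Insert this in \eqref{conj} and take $z=p$.
\end{proof}

\subsection{Convergence analysis for the nonconvex setting}

The gradient of $\Psi$ at a given point is not available, because it involves $T^{-1}$. The probe therefore moves $v_j$ slowly and lets $z_j$ track $T^{-1}(v_j)$, in the manner of two-time-scale gradient descent--ascent \cite{ljj}.

\begin{lemma}[a failed probe gives a descent path]\label{lem:path}
Let $(\lambda,\mu)$ be admissible and $r>0$, and suppose that Probe$(x,\lambda,r,\mu)$ fails. Let $v(s)$ be the polygonal path through $v_0,\dots,v_J$, parametrized by arc length. Its length is at least $\frac32\lambda r$, and along it
\[
 \Psi(v(s))\le\Psi(v_0)-(1-2\mu)\lambda r\,s .
\]
\end{lemma}

\begin{proof}
The length is $J\alpha$, and $J\ge\frac32\mu^{-4}$ because $\mu^{-4}\ge81$.

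The map $S(z):=z-\mu T(z)$ is the gradient of a function with curvature in $[0,1-\mu^2]$, so it is $(1-\mu^2)$-Lipschitz. The update of $z_j$ reads $z_j-z_{j+1}=\mu(T(z_j)-v_{j+1})$. It follows that
\[
 \mu\big(T(z_{j+1})-v_{j+1}\big)=S(z_j)-S(z_{j+1}).
\]
Hence the errors $d_j:=\|T(z_j)-v_j\|$ satisfy
\[
 d_{j+1}\le(1-\mu^2)\|T(z_j)-v_{j+1}\|\le(1-\mu^2)(d_j+\alpha).
\]
Since $d_0=0$, induction gives $d_j+\alpha\le\alpha/\mu^2$ for all $j$.

Now let $v$ lie on the segment $[v_j,v_{j+1}]$. By Lemma~\ref{lem:dual}(i) and (ii),
\[
 \|\nabla\Psi(v)-\lambda g_j\|\le\frac{\|v-T(z_j)\|}{\mu}\le\frac{\alpha}{\mu^3}=\mu\lambda r .
\]
The probe did not return $z_j$, so $\|g_j\|>(1-\mu)r$. The derivative of $\Psi$ at $v$ in the direction $-g_j/\|g_j\|$ is therefore at most $-(1-2\mu)\lambda r$. Integrating along the path finishes the proof.
\end{proof}

The next result is an alternative of the type used by Goldstein \cite{goldstein} in nonsmooth optimization: either a point with a small residual is found, or the step makes good progress.

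\begin{proposition}[small residual or large decrease]\label{prop:descent}
Let $(\lambda,\mu)$ be admissible, $x\in\dom h$ and $r>0$. If Probe$(x,\lambda,r,\mu)$ fails, then the point $x^+$ in \eqref{step} satisfies
\[
 F(x)-F(x^+)\ge(1-2\mu)^2\lambda r^2/c .
\]
\end{proposition}

\begin{proof}
Put $\delta=(1-2\mu)\lambda r$ and $R=\lambda\G_\lambda(x)=\nabla\Psi(v_0)$, where $v_0=T(x)$. For $t\in[0,\theta]$ let $s(t)=\delta t^2/(2\tau)$. Then $s(\theta)=\delta/c\le\frac32\lambda r$, so the path of Lemma~\ref{lem:path} is defined at every $s(t)$. Set
\[
 u(t):=v(s(t))-v_0,\qquad y(t):=\tau u(t)-R .
\]
Then $y(0)=-R$ and $\|y'(t)\|\le\delta t$ almost everywhere. The lower curvature bound on $\Psi$ and Lemma~\ref{lem:path} give
\[
 \|y(t)\|^2-\|R\|^2=-2\tau\Big(\ip R{u(t)}-\frac\tau2\|u(t)\|^2\Big)
 \ge2\tau\big(\Psi(v_0)-\Psi(v(s(t)))\big)\ge2\tau\delta s(t)=\delta^2t^2 .
\]
So Lemma~\ref{lem:inv} applies. Since $\theta/\sin\theta=1+\tau\beta$, its conclusion is
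\begin{equation}\label{close}
 \|u(\theta)+\beta R\|\le\|R\| .
\end{equation}
By \eqref{step}, $x^+=\prox_{\lambda h}(v_0-\beta R)$. We use Lemma~\ref{lem:dual}(iv), then Lemma~\ref{lem:path} with \eqref{close}, and then Lemma~\ref{lem:dual}(iii):
\[
 \lambda F(x^+)\le\Psi(v(s(\theta)))+\frac12\|u(\theta)+\beta R\|^2
 \le\Psi(v_0)-\frac{\delta^2}c+\frac12\|R\|^2\le\lambda F(x)-\frac{\delta^2}c .
\]
Dividing by $\lambda$ gives the claim.
\end{proof}

\begin{proposition}[bounds on $\{\lambda_k\}$]\label{prop:steps}
Let $M_k:=\max\{M,\mu_kl\}$. The step sizes of Algorithm~\ref{alg:main} satisfy
\[
 \underline\lambda_k:=(1-\mu_k)^2/M_k\le\lambda_k\le\Lambda,\qquad\forall k\ge0 .
\]
\end{proposition}

\begin{proof}
The upper bound holds by construction. Also $\underline\lambda_k\le1/M\le\Lambda$ for every $k$, which settles $k=0$. Suppose that $\lambda_k\ge\underline\lambda_k$. We claim that $\lambda_k'\ge\underline\lambda_k$. This is clear unless a probe is run at iteration $k$ and fails. In that case the test that triggered the probe contradicts the conclusion of Proposition~\ref{prop:descent}, so $(\lambda_k,\mu_k)$ is not admissible. Thus $\lambda_k>(1-\mu_k)/M_k$, and the claim follows.

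We have $M_k/M_{k+1}\le\mu_k/\mu_{k+1}$. Since $\mu(1-\mu)^2$ increases on $[0,1/3]$, we also have $(1-\mu_{k+1})^2/(1-\mu_k)^2\le\mu_k/\mu_{k+1}$. Therefore
$\underline\lambda_{k+1}\le(\mu_k/\mu_{k+1})^2\underline\lambda_k\le(\mu_k/\mu_{k+1})^2\lambda_k'$. Together with $\underline\lambda_{k+1}\le\Lambda$, this gives $\underline\lambda_{k+1}\le\lambda_{k+1}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
Let $c$ and $M$ be given by \eqref{consts} and \eqref{M}. For $\eps>0$ put
\[
 Q:=\frac{cM\Delta}{\eps^2},\qquad B:=1+\frac lM+\ln(\Lambda M).
\]
The residuals $r_k$ of Algorithm~\ref{alg:main} are nonincreasing and satisfy $\|\G_\Lambda(\hat x_k)\|\le r_k$. For every $\eps>0$, the algorithm reaches $r_k\le\eps$ after at most
\begin{equation}\label{bound}
 Q+C\Big(\big(B+\ln(1+Q)\big)Q^{5/6}+B^6\Big)
\end{equation}
oracle calls, where $C$ is an absolute constant. In particular:
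\begin{enumerate}
\item[(i)] for $\theta=\pi/2$, the leading term is $Q=\dfrac8{\pi^2}\max\{L,1/\Lambda\}\dfrac\Delta{\eps^2}$;
\item[(ii)] for the root $\theta=1.1655\ldots$ of $\tan\theta=2\theta$, it is $Q=\dfrac1{\theta^2}\max\{L,l,1/\Lambda\}\dfrac\Delta{\eps^2}$, and $1/\theta^2<0.737$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sequences $r_k$ and $F(x_k)$ are nonincreasing by construction. Each $r_k$ equals $\|\G_\lambda(\hat x_k)\|$ for some $\lambda\le\Lambda$, so $\|\G_\Lambda(\hat x_k)\|\le r_k$ by Lemma~\ref{lem:std}(iii). Note that $B\ge1$. If $r_0\le\eps$, one call suffices.

Otherwise, let $K$ be any index with $r_K>\eps$, and put $m:=K+729=\mu_K^{-6}$. Let $N$ be the number of calls made up to the end of iteration $K$. Among the iterations $0,\dots,K-1$, let $n_0$ have no probe, $n_1$ a successful probe, and $n_2$ a failed probe. We bound these three numbers in turn.

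If iteration $k<K$ has no probe, then Proposition~\ref{prop:steps} gives
\[
 F(x_k)-F(x_{k+1})\ge(1-2\mu_k)^2(1-\mu_k)^2\frac M{M_k}\cdot\frac{\eps^2}{cM}
 \ge\Big(1-\Big(6+\frac lM\Big)\mu_k\Big)\frac{\eps^2}{cM}.
\]
Here we used $1-M/M_k\le\mu_kl/M$, and $\prod a_i\ge1-\sum(1-a_i)$ for $a_i\in[0,1]$. The decreases sum to at most $\Delta$, and $\sum_{k<K}\mu_k\le\frac65m^{5/6}$. Hence
\begin{equation}\label{n0}
 n_0\le Q+\frac65\Big(6+\frac lM\Big)m^{5/6}.
\end{equation}

A successful probe multiplies the residual by at most $1-\mu_k\le e^{-\mu_K}$. So $\eps<r_0e^{-\mu_Kn_1}$. By \eqref{r0} and $c>2/3$ we have $r_0^2\le3Q\eps^2$, and thus
\begin{equation}\label{n1}
 n_1\le\tfrac12m^{1/6}\ln(3Q).
\end{equation}

A failed probe multiplies the step size by $1-\mu_k\le e^{-\mu_K}$. The growth factors multiply to $(\mu_0/\mu_K)^2=m^{1/3}/9$. By Proposition~\ref{prop:steps},
\[
 \frac4{9(M+l)}\le\lambda_K\le\frac\Lambda9\,m^{1/3}e^{-\mu_Kn_2}.
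\]
Since $\ln(\Lambda(M+l))\le B$, this yields
\begin{equation}\label{n2}
 n_2\le m^{1/6}(B+\ln m).
\end{equation}

Each of the iterations $0,\dots,K$ costs at least one call and at most $2\mu_K^{-4}=2m^{2/3}$ calls. Therefore $m\le N+727$ and $N\le1+n_0+2m^{2/3}(n_1+n_2+1)$. With \eqref{n0}--\eqref{n2}, we get an absolute constant $C_1$ such that
\begin{equation}\label{implicit}
 \max\{N,m\}\le Q+C_1m^{5/6}\big(B+\ln(m+Q)\big).
\end{equation}
If $m\le2Q$, then \eqref{implicit} gives $N\le Q+C_1(2Q)^{5/6}(B+\ln(3Q))$. If $m>2Q$, then \eqref{implicit} gives $m^{1/6}\le2C_1(B+\ln(2m))$. There is an absolute constant $C_2$ with $2C_1\ln(2m)\le\frac12m^{1/6}+C_2$ for all $m\ge1$. So $m^{1/6}=\CO(B)$, and \eqref{implicit} gives $N=\CO(B^6)$.

In both cases $N$ is at most \eqref{bound}. Since $K<N$, there is a last index $K$ with $r_K>\eps$. That iteration ends with $r_{K+1}\le\eps$, which proves the bound. Finally, $\tau=1$ in case (i) and $\tau=1/2$ in case (ii).
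\end{proof}

\begin{remark}
The term $1/\Lambda$ in $M$ is also present in \eqref{source}. An overlarge $\Lambda$ affects \eqref{bound} only through $\ln\Lambda$ in the lower-order terms. For $h\equiv0$ the stationarity measure does not depend on $\Lambda$, so $\Lambda$ can be taken very large. For example, $\Lambda=1/\eps$ gives $(8/\pi^2+o(1))L\Delta/\eps^2$ calls as $\eps\to0$, for all fixed $L$, $l$ and $\Delta>0$.
\end{remark}

\begin{remark}
The criterion of \cite{ymyz} does not require $\hat x\in\dom h$, and a point returned by the probe may lie outside this set. If $\|\G_\Lambda(\hat x)\|\le\eps$, then $p=\hat x-\Lambda\G_\Lambda(\hat x)$ lies in $\dom h$. Moreover, $\G_\Lambda(\hat x)+\nabla f(p)-\nabla f(\hat x)$ is an element of $\nabla f(p)+\partial h(p)$ of norm at most $(1+\Lambda\bar L)\eps$.
\end{remark}

\subsection{Lower bounds for the nonconvex setting}

The hard instances below have $h\equiv0$. A \emph{method} chooses each query as a measurable function of the earlier answers and of a random seed. It may know $L$, $l$, $\Delta$ and $\eps$. We count its output as a query.

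We use the randomly rotated chain technique of \cite{ws,cdhs}. As in \cite{drori}, smoothness comes from a Moreau envelope. The new ingredient is a chain made of involute arcs. Let $e_0,\dots,e_N$ be orthonormal and let $s_k:=k\pi^2/8$. Define $\Gamma:[0,s_N]\to\R^n$ by
\[
 \Gamma\Big(s_{k-1}+\frac{t^2}2\Big):=\frac\pi2\sum_{i=0}^{k-2}e_i+(\cos t+t\sin t)\,e_{k-1}+(\sin t-t\cos t)\,e_k
\]
for $1\le k\le N$ and $t\in[0,\pi/2]$.

\begin{lemma}[properties of $\Gamma$]\label{lem:curve}
The curve $\Gamma$ is continuously differentiable, has unit speed and starts at $e_0$. Moreover:
\begin{enumerate}
\item[(i)] $\|\Gamma(s)\|^2=1+2s$;
\item[(ii)] $\ip{\Gamma(\sigma)}{\Gamma'(s)}\ge0$ for all $\sigma,s$, and $\ip{\Gamma(\sigma)}{\Gamma'(s)}\ge1$ if $\sigma\ge s$;
\item[(iii)] $\Gamma(s)\in\spn\{e_0,\dots,e_k\}$ for $s\le s_k$, and $\Gamma'(s)\in\spn\{e_k,\dots,e_N\}$ for $s\ge s_k$.
\end{enumerate}
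\end{lemma}

\begin{proof}
On the $k$-th arc, $\Gamma'=\cos t\,e_{k-1}+\sin t\,e_k$ and $\|\Gamma\|^2=(k-1)\pi^2/4+1+t^2$. Consecutive arcs meet at $\frac\pi2\sum_{i<k}e_i+e_k$ with common tangent $e_k$. This proves everything except (ii). In the basis $\{e_i\}$, all coordinates of $\Gamma$ are nonnegative and nondecreasing. Differentiating (i) gives $\ip{\Gamma(s)}{\Gamma'(s)}=1$, and (ii) follows.
\end{proof}

Fix $\gamma\in(0,1)$ and $\eta>0$, and put $D:=\sqrt{1+2s_N}\ge1$. For $1\le k\le N$ define
\begin{align}
 \phi_k(w)&:=\max\Big\{\max_{0\le s\le s_k}\big[\ip{\Gamma(s)}w-\eta s\big],\ \ 2D\|w\|-9D^2\Big\},\label{phi}\\
 f_k(x)&:=\frac12\|x\|^2-\min_w\Big\{\phi_k(w)+\frac1{2\gamma}\|x-w\|^2\Big\}.\label{fk}
\end{align}
The function $f_k$ depends only on $e_0,\dots,e_k$. We call the second entry in \eqref{phi} the \emph{outer piece}. Its purpose is to make distant queries uninformative. We say that $x$ is \emph{$k$-safe} if $\|x\|>11D$ or $\sum_{i=k}^N\ip x{e_i}^2<\eta^2$.

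\begin{lemma}[properties of $f_N$]\label{lem:hard}
The function $f_N$ has curvature in $[1-1/\gamma,1]$, and $f_N(e_0)-\inf f_N\le(1-\gamma)s_N$. If $1\le k\le N$ and $x$ is $k$-safe, then
\[
 f_N(x)=f_k(x),\qquad\nabla f_N(x)=\nabla f_k(x),\qquad\|\nabla f_N(x)\|\ge1-\gamma-\eta .
\]
\end{lemma}

\begin{proof}
The curvature bound follows from Lemma~\ref{lem:std}(ii). Since $\phi_N(w)\ge\ip{e_0}w$, we have $f_N(e_0)\le-(1-\gamma)/2$. On the other hand, $\phi_N(w)\le\max\{D\|w\|,2D\|w\|-9D^2\}$. Taking $w=(1-\gamma)x$ in \eqref{fk} gives
\[
 f_N(x)\ge\frac{1-\gamma}2\|x\|^2-\phi_N((1-\gamma)x)
 \ge\min\Big\{-\frac{1-\gamma}2D^2,\ 9D^2-2(1-\gamma)D^2\Big\}=-\frac{1-\gamma}2D^2 .
\]
The gap is therefore at most $(1-\gamma)(D^2-1)/2=(1-\gamma)s_N$.

Now let $x$ be $k$-safe. Let $w$ attain the minimum that defines $f_N(x)$, and put $y:=(x-w)/\gamma\in\partial\phi_N(w)$. Then $\|y\|\le2D$ and
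\begin{equation}\label{grad}
 \nabla f_N(x)=x-y=w-(1-\gamma)y .
\end{equation}
If the outer piece is active at $w$, then $2D\|w\|-9D^2\ge\ip{e_0}w\ge-D\|w\|$, so $\|w\|\ge3D$. The function $\phi_N$ is the maximum of a compact family of affine functions. Its subgradients are therefore convex combinations of the gradients of the active ones \cite[Sec.~D.4.4]{hul}. So
\[
 y=p_0\frac{2Dw}{\|w\|}+\sum_{i=1}^Ip_i\Gamma(\sigma_i),\qquad p_i\ge0,\quad\sum_{i=0}^Ip_i=1,
\]
where $\sigma_1,\dots,\sigma_I$ are active parameters. The first term is omitted, and $p_0=0$, if the outer piece is inactive.

We claim that every active parameter is smaller than $s_k$. If $\|x\|>11D$, then $\|w\|>9D$. In that case the outer piece exceeds $D\|w\|$, and no parameter is active. Otherwise, write $x=w+\gamma y=\nu w+\gamma\sum_{i\ge1}p_i\Gamma(\sigma_i)$ with $\nu\ge1$. For $s\ge s_k$, Lemma~\ref{lem:curve}(ii) and (iii) give
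\[
 \nu\ip w{\Gamma'(s)}\le\ip x{\Gamma'(s)}<\eta .
\]
Thus $s\mapsto\ip{\Gamma(s)}w-\eta s$ has a negative derivative at every point of $[s_k,s_N]$. Since $s_k>0$, none of these points is a maximizer, and the claim follows.

By the claim, $\phi_k(w)=\phi_N(w)$ and $y\in\partial\phi_k(w)$. So $w$ also attains the minimum that defines $f_k(x)$. Hence $f_k$ and $f_N$ have the same value and gradient at $x$.

It remains to bound the gradient. If the outer piece is active, then \eqref{grad} gives $\|\nabla f_N(x)\|\ge3D-2D\ge1$. Otherwise, let $\sigma=\min_i\sigma_i$. This parameter is a maximizer and $\sigma<s_N$, so $\ip w{\Gamma'(\sigma)}\le\eta$. Lemma~\ref{lem:curve}(ii) gives $\ip y{\Gamma'(\sigma)}\ge1$. By \eqref{grad},
\[
 \|\nabla f_N(x)\|\ge\ip{-\nabla f_N(x)}{\Gamma'(\sigma)}\ge1-\gamma-\eta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L,l,\Delta,\eps>0$ and $q\in(0,1)$, and let $N$ be a positive integer with
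\[
 N<\frac8{\pi^2}\cdot\frac{Ll}{L+l}\cdot\frac\Delta{\eps^2}.
\]
There are a dimension $n$ and a point $x_0\in\R^n$ with the following property. For every method there is a function $f$ satisfying \eqref{curv} and $f(x_0)-\inf f\le\Delta$ such that, with probability at least $1-q$, the gradient norm exceeds $\eps$ at each of the first $N$ queries.
\end{theorem}

\begin{proof}
Let $\gamma=L/(L+l)$, and define $\zeta>0$ by $L\zeta^2(1-\gamma)s_N=\Delta$. Put
\[
 f(x):=L\zeta^2f_N(x/\zeta),\qquad x_0:=\zeta e_0 .
\]
By Lemma~\ref{lem:hard}, $f$ satisfies \eqref{curv} and has initial gap at most $\Delta$. The hypothesis on $N$ says that $(L\zeta(1-\gamma))^2=L(1-\gamma)\Delta/s_N>\eps^2$. We can therefore fix $\eta>0$ with $L\zeta(1-\gamma-\eta)>\eps$.

Keep $e_0$ fixed, and draw $(e_1,\dots,e_N)$ uniformly among the orthonormal systems in $e_0^\perp$, independently of the seed. Consider an auxiliary run in which the $k$-th query $\zeta u_k$ is answered with $f_k$ in place of $f_N$. Then $u_k$ is determined by the seed and $e_1,\dots,e_{k-1}$. Conditionally on these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k$. So the conditional mean of $\ip{u_k}{e_i}^2$ is at most $\|u_k\|^2/(n-N)$. A point that is not $k$-safe has norm at most $11D$, and Markov's inequality gives
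\[
 \Pr[u_k\text{ is not $k$-safe}]\le\frac{121D^2N}{\eta^2(n-N)} .
\]
Choose $n$ so large that this is at most $q/N$. With probability at least $1-q$, the point $u_k$ is then $k$-safe for every $k\le N$. On this event, Lemma~\ref{lem:hard} and induction show that the auxiliary run coincides with the run on $f$, and that all $N$ gradients have norm greater than $\eps$. By averaging, some fixed system $(e_1,\dots,e_N)$ achieves the same probability over the seed alone.
\end{proof}

Let $\mathcal N(L,l,\Delta,\eps)$ be the least number of oracle calls with which some method finds a point with $\|\G_{1/L}\|\le\eps$, with probability at least $1/2$, on every instance that satisfies Assumption~\ref{ass} and has initial gap at most $\Delta$. The dimension is unrestricted. Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper} with $\Lambda=1/L$ give the following.

\begin{corollary}\label{cor}
Fix $L,l,\Delta>0$, and let $\theta\in(0,\pi/2)$ solve $\theta\cot\theta=L/(L+l)$, so that $\tau=l/(L+l)$ and $M=L$. Then
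\[
 \frac8{\pi^2}\cdot\frac l{L+l}
 \le\liminf_{\eps\to0}\frac{\eps^2\mathcal N(L,l,\Delta,\eps)}{L\Delta}
 \le\limsup_{\eps\to0}\frac{\eps^2\mathcal N(L,l,\Delta,\eps)}{L\Delta}
 \le\frac2{\theta^2}\cdot\frac l{L+l}\le\frac8{\pi^2}.
\]
In particular, the supremum over $l$ of either limit equals $8/\pi^2$.
\end{corollary}

Finally, we show that step size selection alone cannot reach these constants. The construction is a one-dimensional interpolation in the spirit of \cite{cgt} and \cite[Prop.~4]{akz}.

\begin{proposition}[lower bound for step size rules]\label{prop:rules}
Let $L,l,\Delta,\eps>0$, and let $N$ be a positive integer with $N<\frac{2Ll}{L+l}\frac\Delta{\eps^2}$. Consider \eqref{pg} with $h\equiv0$ and any deterministic rule that chooses $\lambda_k>0$ from the oracle answers at $x_0,\dots,x_k$. There is a function $f:\R\to\R$ satisfying \eqref{curv} and $f(x_0)-\inf f\le\Delta$ such that $|f'(x_k)|>\eps$ for $k=0,\dots,N-1$.
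\end{proposition}

\begin{proof}
Choose $\bar\eps>\eps$ with $N\bar\eps^2(\frac1{2L}+\frac1{2l})\le\Delta$. Set $f(x_0)=0$, and $f'=-\bar\eps$ on $(-\infty,x_0]$. Suppose that $k\le N-2$ and that $f$ is defined up to $x_k$, with $f'(x_k)=-\bar\eps$. The rule then determines $x_{k+1}>x_k$, and we put
\[
 f'(x):=-\bar\eps+\min\{L(x-x_k),\ l(x_{k+1}-x)\},\qquad x\in[x_k,x_{k+1}].
\]
For $x\ge x_{N-1}$ put $f'(x):=-\bar\eps+L(x-x_{N-1})$. The derivative is continuous and piecewise linear with slopes in $[-l,L]$, and it equals $-\bar\eps$ at $x_0,\dots,x_{N-1}$. To the left of $x_0$ we have $f\ge f(x_0)$. On each of the $N$ intervals to the right of $x_0$, the integral of $[-f']_+$ is at most $\bar\eps^2(\frac1{2L}+\frac1{2l})$. Hence $f(x_0)-\inf f\le\Delta$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under the assumptions of Ye, Ma, Yang and Zhou, $8/\pi^2$ is the smallest coefficient of $L\Delta/\eps^2$ that a first-order method can guarantee for all lower curvatures. AdaPGP attains it on composite problems without knowing either curvature. On $L$-smooth problems its leading term is also smaller than that of any deterministic step size rule for the proximal gradient method.

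The results have three limitations. First, the constant is not determined for a fixed finite ratio $l/L$. For $l=L$, Corollary~\ref{cor} places it between $4/\pi^2\approx0.405$ and $0.737$. Second, AdaPGP uses no momentum, so for $l\ll L$ the accelerated methods \cite{loz,kong} have a better order. The best coefficient of $\sqrt{Ll}\,\Delta/\eps^2$ in that regime remains open. Third, we have not optimized the remainder in \eqref{bound}, and it is negligible only when $L\Delta/\eps^2$ is very large. We report no experiments and make no claim about practical speed. A cheaper probe would be needed to bring the guarantee to moderate accuracies.

\end{document}
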